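\documentclass[11pt]{amsart}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{palatino}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\numberwithin{equation}{section}

\title[Tracy--Widom limit for alignments with few gaps]{A short proof of the Tracy--Widom limit for product scores of alignments with few gaps in one string}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A string of $n-k$ independent fair signs is aligned with an independent string of $n$ i.i.d.\ standard normal letters by inserting $k$ gaps into the first string. Two aligned letters score their product, and gaps score zero. Duan, Matzinger and Popescu showed that the rescaled optimal score tends to the Tracy--Widom law when $k=\lfloor n^\alpha\rfloor$ and $0<\alpha<1/9$.

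We give a short proof in which one covariance computation and Slepian's inequality replace their multidimensional coupling. It covers $0<\alpha<3/11$. A separate step gives the same limit, in the same range, when both strings consist of fair signs.
\end{abstract}

\maketitle

\section{Introduction}

To decide whether two DNA strings are related, one inserts gaps so that the letters facing each other are as similar as possible, and records the best total score. This number can be interpreted only if we know how it fluctuates for unrelated strings. We study the model of Duan, Matzinger and Popescu \cite{DMP}, where the number of gaps is prescribed and only one string receives them.

Let $1\le k<n$ and $m=n-k$, and take independent random strings $X=X_1\ldots X_m$ and $Y=Y_1\ldots Y_n$. The $X_i$ are independent \emph{fair signs}, meaning that $P(X_i=1)=P(X_i=-1)=1/2$. Until Section~\ref{s:binary}, the $Y_j$ are i.i.d.\ standard normal. An \emph{alignment} is a strictly increasing map $\pi:\{1,\ldots,m\}\to\{1,\ldots,n\}$. It places $X_i$ opposite $Y_{\pi(i)}$, and the other $k$ letters of $Y$ opposite gaps. There are $\binom nk\le n^k$ alignments. The score of $\pi$ and the optimal score are
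\[
S_\pi=\sum_{i=1}^m X_iY_{\pi(i)},\qquad L_n^k=\max_\pi S_\pi .
\]

{\footnotesize For instance, with $n=5$ and $k=1$, the alignments $\pi=(1,2,3,5)$ and $\sigma=(2,3,4,5)$ are
\[
\begin{array}{c|c|c|c|c}
X_1&X_2&X_3& &X_4\\\hline
Y_1&Y_2&Y_3&Y_4&Y_5
\end{array}
\qquad\text{and}\qquad
\begin{array}{c|c|c|c|c}
 &X_1&X_2&X_3&X_4\\\hline
Y_1&Y_2&Y_3&Y_4&Y_5
\end{array}.
\]
Given $X$, their scores have covariance $1+X_1X_2+X_2X_3$. The term $1$ counts the column which they share. The other two terms are independent fair signs.\par}
\medskip

Our proof rests on the fact that every pair of alignments behaves as in this example. \emph{Given $X$, the scores form a normal vector whose covariances are those of a last passage percolation (LPP) model with independent weights, up to sums of independent fair signs.} These sums are small for all pairs at once, so Slepian's inequality forces the two maxima to have the same limit law.

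That limit law comes from the Brownian functional
\begin{equation}\label{e:D}
D_k(t)=\max_{0=t_0\le t_1\le\dots\le t_{k+1}=t}\ \sum_{l=0}^{k}\bigl(B^l(t_{l+1})-B^l(t_l)\bigr),
\end{equation}
where $B^0,\ldots,B^k$ are independent standard Brownian motions. By \cite{Bar,GTW}, $D_k(1)$ is distributed as the largest eigenvalue of a GUE matrix of size $k+1$. Hence, by \cite{TW},
\begin{equation}\label{e:TW}
k^{1/6}\bigl(D_k(1)-2\sqrt k\bigr)\Longrightarrow F_{TW}\qquad\text{as }k\to\infty,
\end{equation}
where $F_{TW}$ is the GUE Tracy--Widom distribution function, which is continuous. We take \eqref{e:TW} as known, exactly as \cite{DMP} does.

\subsection{Earlier work on the problem}

The study of alignment scores of random strings goes back to Chv\'atal and Sankoff \cite{CS}. For the present model, the Tracy--Widom limit with $k=\lfloor n^\alpha\rfloor$ and $0<\alpha<1/9$ is \cite[Theorem 4.1]{DMP}. (Two slips in its printed statement are discussed after Theorem~\ref{t:main}.) We know of no other proof in the literature.

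The idea of conditioning on $X$ comes from that paper. Its authors then write the score in terms of $k+1$ dependent random walks and cut time into blocks. They bound the covariance matrix of each block in operator norm, using a theorem on sample covariance matrices. A matrix square root couples each block to a Brownian increment. Finally, they control the errors inside and across the blocks and tune the block length. None of these steps is needed here: we never couple the strings to Brownian motions, and the only estimate we need about $X$ is the tail bound for a sum of fair signs.

For independent weights, the Tracy--Widom limit for LPP in thin rectangles is due to Bodineau and Martin \cite{BM} and to Baik and Suidan \cite{BS}. The rounding argument in Section~\ref{s:indep} is the elementary part of \cite{BM}. Suidan \cite{Sui} gave another proof through Chatterjee's form of the Lindeberg method \cite{Ch1}, and Section~\ref{s:binary} follows that approach. R\"ollin \cite{Rol} extended it to locally dependent weights by Stein's method. Like ours, these last two proofs exploit the small number of paths.

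It is well known that normal vectors with entrywise close covariances have close maxima; see Chatterjee \cite{Ch2} for expectations and Chernozhukov, Chetverikov and Kato \cite{CCK} for distributions. We obtain the version we need by adding noise and applying Slepian's inequality \cite{Sle}. This is a standard device, used for instance in \cite{DRZ}. Our contribution is the observation that alignment scores fit this scheme.

In Section~\ref{s:indep} we treat the model with independent weights. In Section~\ref{s:main} we compare it with the alignment model and obtain Theorem~\ref{t:main}. The two lemmas used there are proved in Section~\ref{s:tech}, which completes the proof. Section~\ref{s:binary} is a supplement, and gives the version for two binary strings conjectured in the remark after \cite[Theorem 4.1]{DMP}.

\section{Replacing the products of letters by independent weights}\label{s:indep}

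From now on $k=k(n)\to\infty$ and $k=O(n^\alpha)$ for some $\alpha<3/11$. We denote the scale of the fluctuations by
\[
s=\sqrt n\,k^{-1/6}.
\]
In place of $X_iY_{i+l}$, take the weight $G_{i,i+l}=B^l(i)-B^l(i-1)$, for $1\le i\le m$ and $0\le l\le k$. Put
\[
T_\pi=\sum_{i=1}^mG_{i,\pi(i)},\qquad M=\max_\pi T_\pi .
\]
The weights are i.i.d.\ standard normal, so $(T_\pi)$ is a centered normal vector with
\begin{equation}\label{e:covT}
\Cov(T_\pi,T_\sigma)=\#\{i:\pi(i)=\sigma(i)\}.
\end{equation}

The shift $\pi(i)-i$ is an arbitrary nondecreasing function of $i$ with values in $\{0,\ldots,k\}$. An alignment therefore amounts to a choice of integers $0=t_0\le\dots\le t_{k+1}=m$, the shift being $l$ for $t_l<i\le t_{l+1}$. The score $T_\pi$ is then the sum in \eqref{e:D}. So $M$ is the maximum defining $D_k(m)$, restricted to integer times. Rounding $t_1,\ldots,t_k$ down gives
\[
0\le D_k(m)-M\le 2k\omega,\qquad\text{where}\quad
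\omega=\max_{0\le l\le k}\ \sup_{0\le t\le m}\bigl|B^l(t)-B^l(\lfloor t\rfloor)\bigr|.
\]
By the reflection principle on each unit interval, $P(\omega>\log n)\le4(k+1)n\,e^{-(\log n)^2/2}\to0$. Since $k\log n=o(s)$, it follows that $(D_k(m)-M)/s\to0$ in probability.

Now $D_k(m)$ has the law of $\sqrt m\,D_k(1)$. Moreover $m/n\to1$ and $0\le\sqrt{nk}-\sqrt{mk}\le k^{3/2}/\sqrt n=o(s)$. Thus \eqref{e:TW} yields
\begin{equation}\label{e:M}
\frac{M-2\sqrt{nk}}{s}\Longrightarrow F_{TW}.
\end{equation}

\section{Fixing the binary string and comparing covariances}\label{s:main}

Given $X$, the scores $S_\pi$ are linear in $Y$, so they form a centered normal vector. By \eqref{e:covT} and $X_i^2=1$,
\begin{equation}\label{e:covS}
\Cov(S_\pi,S_\sigma\mid X)=\sum_{(i,j):\,\pi(i)=\sigma(j)}X_iX_j=\Cov(T_\pi,T_\sigma)+R_{\pi\sigma},
\end{equation}
where $R_{\pi\sigma}$ is the sum of the terms with $i\ne j$. In particular $R_{\pi\pi}=0$, so the variances in the two models agree exactly.

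Set
\[
u=\sqrt k\,\log n,\qquad \Delta=u\sqrt n,\qquad \epsilon_n=2n^{2k}e^{-u^2/2},
\]
and note that $\epsilon_n\to0$. Let $A_n$ be the event, determined by $X$, that $|R_{\pi\sigma}|\le\Delta$ for all $\pi$ and $\sigma$. By Lemma~\ref{l:signs}, each $R_{\pi\sigma}$ is a sum of at most $n$ independent fair signs. Hoeffding's inequality says that such a sum exceeds $u\sqrt n$ in absolute value with probability at most $2e^{-u^2/2}$. There are at most $n^{2k}$ pairs of alignments, so
\begin{equation}\label{e:A}
P(A_n^c)\le\epsilon_n .
\end{equation}

For a fixed $X$ in $A_n$, the normal vectors $(S_\pi)$ and $(T_\pi)$ have at most $n^k$ coordinates, equal variances, and covariances within $\Delta$ of each other. Apply Lemma~\ref{l:compare} to them in both orders. On $A_n$, for all $z\in\R$, we get
\begin{equation}\label{e:sandwich}
P(M\le z-\delta)-\epsilon_n\ \le\ P(L_n^k\le z\mid X)\ \le\ P(M\le z+\delta)+\epsilon_n,
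\qquad \delta=2u\sqrt\Delta .
\end{equation}
It remains only to compare $\delta$ with $s$.

\begin{theorem}\label{t:main}
Let $X_1,X_2,\ldots$ be fair signs and $Y_1,Y_2,\ldots$ standard normal variables, all independent. Suppose that $k=k(n)\to\infty$ and $k=O(n^\alpha)$ for some $\alpha<3/11$. Then
\begin{equation}\label{e:main}
\frac{L_n^k-2\sqrt{nk}}{\sqrt n\,k^{-1/6}}\Longrightarrow F_{TW}.
\end{equation}
In particular, if $k=\lfloor n^\alpha\rfloor$ with $0<\alpha<3/11$, then
\begin{equation}\label{e:power}
\frac{L_n^k-2n^{1/2+\alpha/2}}{n^{1/2-\alpha/6}}\Longrightarrow F_{TW}.
\end{equation}
\end{theorem}

\begin{proof}
Since $\alpha<3/11$,
\[
\delta/s=2k^{11/12}n^{-1/4}(\log n)^{3/2}\to0 .
\]
Fix $w\in\R$ and take $z=2\sqrt{nk}+ws$ in \eqref{e:sandwich}. By \eqref{e:M} and the continuity of $F_{TW}$, both outer terms tend to $F_{TW}(w)$. Averaging over $X$ and using \eqref{e:A} gives \eqref{e:main}. For \eqref{e:power}, observe that $s/n^{1/2-\alpha/6}\to1$ and $0\le 2n^{1/2+\alpha/2}-2\sqrt{nk}\le\sqrt{n/k}=o(s)$.
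\end{proof}

\noindent{\bf Remark.} The statement in \cite{DMP} also subtracts $nE[X_1Y_1]$, which is zero. In the arXiv version it contains two slips.

First, the centering is printed as $2n^{1/2+\alpha/12}$. The proof there uses $2\sqrt{nk}$, and \eqref{e:main} confirms that this is the correct value.

Second, the endpoint $\alpha=0$ is allowed, although then $k=1$ and \eqref{e:TW} does not apply. Our error estimates remain valid for fixed $k$, and show in the same way that $L_n^k/\sqrt n\Rightarrow D_k(1)$. So for $\alpha=0$ the ratio in \eqref{e:power} tends to $D_1(1)-2$. This variable has a Gaussian upper tail, whereas $-\log(1-F_{TW}(w))\sim\frac43w^{3/2}$. The endpoint must therefore be excluded.

\section{Technical lemmas}\label{s:tech}

\subsection{Why the remainder is a sum of independent signs}

\begin{lemma}\label{l:signs}
Let $\pi$ and $\sigma$ be alignments. The products $X_iX_j$, indexed by the pairs $(i,j)$ with $\pi(i)=\sigma(j)$ and $i\neq j$, are independent fair signs. There are at most $n$ of them.
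\end{lemma}

\begin{proof}
Each element of $\{1,\ldots,n\}$ is the common value $\pi(i)=\sigma(j)$ for at most one pair. List the pairs as $(i_1,j_1),(i_2,j_2),\ldots$ in increasing order of this value. Both maps are strictly increasing, so $i_1<i_2<\cdots$ and $j_1<j_2<\cdots$. The letter $X_{\max(i_r,j_r)}$ therefore occurs exactly once in the $r$-th product and in no earlier product. Conditioning on all the other letters shows that the $r$-th product is a fair sign independent of the earlier ones.
\end{proof}

\subsection{How to compare the maxima of two normal vectors}

Slepian's inequality \cite{Sle} reads as follows. Let $U$ and $V$ be centered normal vectors in $\R^N$, possibly degenerate, with $\Var U_r=\Var V_r$ and $\Cov(U_r,U_q)\le\Cov(V_r,V_q)$ for all $r,q$. Then
\begin{equation}\label{e:slepian}
P(\max_rU_r\le z)\le P(\max_rV_r\le z)\qquad\text{for all }z\in\R.
\end{equation}

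{\footnotesize We recall the usual proof. Take $U$ and $V$ independent and put $W_t=\sqrt{1-t}\,U+\sqrt t\,V$. Let $H(w)=\prod_rh(w_r)$, where $h$ is smooth and nonincreasing, equals $1$ on $(-\infty,z]$ and vanishes on $[z+\eta,\infty)$. The mixed second derivatives of $H$ are nonnegative, so Gaussian integration by parts gives, for $0<t<1$,
\[
\frac{d}{dt}E[H(W_t)]=\frac12\sum_{r\ne q}\bigl(\Cov(V_r,V_q)-\Cov(U_r,U_q)\bigr)\,E[\partial_r\partial_qH(W_t)]\ge0 .
\]
Hence $E[H(U)]\le E[H(V)]$, and \eqref{e:slepian} follows as $\eta\downarrow0$.\par}

\begin{lemma}\label{l:compare}
Let $U$ and $V$ be centered normal vectors in $\R^N$ such that, for all $r,q$,
\[
\Var U_r=\Var V_r\qquad\text{and}\qquad\Cov(U_r,U_q)\le\Cov(V_r,V_q)+\Delta .
\]
Then for all $z\in\R$ and $u>0$,
\[
P(\max_rU_r\le z)\le P\bigl(\max_rV_r\le z+2u\sqrt\Delta\bigr)+(N+1)e^{-u^2/2}.
\]
\end{lemma}

\begin{proof}
Let $\xi_0,\xi_1,\ldots,\xi_N$ be i.i.d.\ standard normal and independent of $U$ and $V$. Put
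\[
U_r'=U_r+\sqrt\Delta\,\xi_r,\qquad V_r'=V_r+\sqrt\Delta\,\xi_0 .
\]
All variances increase by $\Delta$. The off-diagonal covariances of $V$ also increase by $\Delta$, while those of $U$ are unchanged. So \eqref{e:slepian} applies to $U'$ and $V'$. Each of the events $\{\xi_r>u\}$ and $\{\xi_0<-u\}$ has probability at most $e^{-u^2/2}$, and therefore
\begin{align*}
P(\max_rU_r\le z)&\le P\bigl(\max_rU_r'\le z+u\sqrt\Delta\bigr)+Ne^{-u^2/2}\\
&\le P\bigl(\max_rV_r'\le z+u\sqrt\Delta\bigr)+Ne^{-u^2/2}\\
&\le P\bigl(\max_rV_r\le z+2u\sqrt\Delta\bigr)+(N+1)e^{-u^2/2}.\qedhere
\end{align*}
\end{proof}

\section{Passing from normal letters to binary letters}\label{s:binary}

Nothing above depends on this section. Once $X$ is fixed, the optimal score is a function of the $n$ independent letters of $Y$. We can thus exchange these letters for normal ones, one at a time, as in \cite{Ch1,Sui}.

\begin{theorem}\label{t:binary}
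Theorem~\ref{t:main} remains true, with the same assumptions on $X$ and $k$, if the $Y_j$ are i.i.d., independent of $X$, and satisfy
\[
E[Y_1]=E[Y_1^3]=0,\qquad E[Y_1^2]=1,\qquad E[Y_1^4]<\infty .
\]
In particular, it holds for two independent strings of fair signs.
\end{theorem}

\begin{proof}
Let $n\ge3$ and $\lambda=k(\log n)^2\ge1$. Fix $x\in\{-1,1\}^m$. For $y\in\R^n$ define
\[
a_\pi(y)=\frac1s\Bigl(\sum_{i=1}^mx_iy_{\pi(i)}-2\sqrt{nk}\Bigr),\qquad
f(y)=\frac1\lambda\log\sum_\pi e^{\lambda a_\pi(y)} .
\]
Since there are at most $n^k$ alignments,
\begin{equation}\label{e:soft}
0\le f(y)-\max_\pi a_\pi(y)\le\frac{k\log n}{\lambda}=\frac1{\log n}.
\end{equation}

Fix $j$. The coefficient of $y_j$ in $a_\pi$ is $c_\pi/s$ with $c_\pi\in\{-1,0,1\}$. Hence $\partial_j^rf=\lambda^{r-1}s^{-r}\kappa_r$, where $\kappa_r$ is the $r$-th cumulant of $c_\pi$ when $\pi$ is drawn with probability proportional to $e^{\lambda a_\pi(y)}$. As $|c_\pi|\le1$, the cumulants $\kappa_1,\ldots,\kappa_4$ are bounded by an absolute constant.

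Let $g:\R\to\R$ be smooth and bounded, with its first four derivatives bounded. By the chain rule, $\partial_j^4(g\circ f)$ is a fixed linear combination of the terms $g^{(q)}(f)\,\partial_j^{r_1}f\cdots\partial_j^{r_q}f$, where $r_1,\ldots,r_q\ge1$ have sum $4$. Consequently
\[
|\partial_j^4(g\circ f)|\le C\lambda^3s^{-4},
\]
with $C$ depending only on $g$.

Let $Z_1,\ldots,Z_n$ be i.i.d.\ standard normal and independent of $Y$. Replace $Y_j$ by $Z_j$ successively for $j=1,\ldots,n$. At step $j$, expand $g\circ f$ to third order in its $j$-th coordinate around $0$. The Taylor polynomials before and after the step have the same expectation, because $Y_j$ and $Z_j$ share their first three moments and are independent of the other coordinates. Adding the remainders gives
\[
\bigl|E[g(f(Y))]-E[g(f(Z))]\bigr|\le\frac{E[Y_1^4]+3}{24}\cdot\frac{Cn\lambda^3}{s^4}
=O\Bigl(\frac{k^{11/3}(\log n)^6}{n}\Bigr).
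\]
This tends to $0$ uniformly in $x$, since $\alpha<3/11$. By \eqref{e:soft} and the boundedness of $g'$, the same holds with $\max_\pi a_\pi$ in place of $f$. Averaging over $x$ and applying Theorem~\ref{t:main} to $Z$, we obtain
\[
E\Bigl[g\Bigl(\frac{L_n^k-2\sqrt{nk}}{s}\Bigr)\Bigr]\to\int g\,dF_{TW}.
\]
Such test functions determine convergence in law. This proves \eqref{e:main}, and \eqref{e:power} follows as before.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BS} J.~Baik and T.~M.~Suidan, \emph{A GUE central limit theorem and universality of directed first and last passage site percolation}, Int. Math. Res. Not. (2005), no.~6, 325--337.

\bibitem{Bar} Yu.~Baryshnikov, \emph{GUEs and queues}, Probab. Theory Related Fields \textbf{119} (2001), 256--274.

\bibitem{BM} T.~Bodineau and J.~B.~Martin, \emph{A universality property for last-passage percolation paths close to the axis}, Electron. Commun. Probab. \textbf{10} (2005), 105--112.

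\bibitem{Ch1} S.~Chatterjee, \emph{A simple invariance theorem}, arXiv:math/0508213.

\bibitem{Ch2} S.~Chatterjee, \emph{An error bound in the Sudakov--Fernique inequality}, arXiv:math/0510424.

\bibitem{CCK} V.~Chernozhukov, D.~Chetverikov and K.~Kato, \emph{Comparison and anti-concentration bounds for maxima of Gaussian random vectors}, Probab. Theory Related Fields \textbf{162} (2015), 47--70.

\bibitem{CS} V.~Chv\'atal and D.~Sankoff, \emph{Longest common subsequences of two random sequences}, J. Appl. Probab. \textbf{12} (1975), 306--315.

\bibitem{DRZ} J.~Ding, R.~Roy and O.~Zeitouni, \emph{Convergence of the centered maximum of log-correlated Gaussian fields}, Ann. Probab. \textbf{45} (2017), 3886--3928.

\bibitem{DMP} J.~T.~Duan, H.~Matzinger and I.~Popescu, \emph{Non-normal limiting distribution for optimal alignment scores of strings in binary alphabets}, arXiv:1703.05788 (2017).

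\bibitem{GTW} J.~Gravner, C.~A.~Tracy and H.~Widom, \emph{Limit theorems for height fluctuations in a class of discrete space and time growth models}, J. Stat. Phys. \textbf{102} (2001), 1085--1132.

\bibitem{Rol} A.~R\"ollin, \emph{Stein's method in high dimensions with applications}, Ann. Inst. Henri Poincar\'e Probab. Stat. \textbf{49} (2013), 529--549.

\bibitem{Sle} D.~Slepian, \emph{The one-sided barrier problem for Gaussian noise}, Bell System Tech. J. \textbf{41} (1962), 463--501.

\bibitem{Sui} T.~M.~Suidan, \emph{A remark on a theorem of Chatterjee and last passage percolation}, J. Phys. A \textbf{39} (2006), 8977--8981.

\bibitem{TW} C.~A.~Tracy and H.~Widom, \emph{Level-spacing distributions and the Airy kernel}, Comm. Math. Phys. \textbf{159} (1994), 151--174.

\end{thebibliography}

\end{document}
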